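\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ma}{\mathfrak{m}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Card}{\operatorname{Card}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\title{A Short Proof of a Central Limit Theorem for Periodograms\\ Under Rho-Prime Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short, self-contained proof is given of Niichel's Central Limit Theorem for the rectangular Fourier sums of a centered, strictly stationary, $\varrho'$-mixing complex random field with finite variance. The sums are taken at finitely many suitably separated frequencies which converge to a point outside $\{-\pi,0,\pi\}^d$. One elementary inequality for characteristic functions replaces the truncation, the Rosenthal inequality and the growing blocks of the earlier argument.
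\end{abstract}

\section{Introduction}
This section gives the background, the definitions and the statement of the theorem.

\subsection{Historical Introduction}
Central Limit Theorems (CLTs) under mixing conditions go back to Rosenblatt \cite{Ros56}, who later treated random fields in \cite{Ros85}. Bradley \cite{Bra92} showed that if maximal correlations between interlaced sets of indices tend to zero, then a strictly stationary field with finite variance obeys a CLT with no assumption on the mixing rate. Miller \cite{Mil} obtained a CLT for the periodograms of such ($\varrho^*$-mixing) fields. Under the $\varrho'$-mixing condition, rectangular sums were studied in \cite{Bra07,Tone,Nii14}, and Niichel \cite{Nii} proved a joint CLT for Fourier sums at several frequencies with a common limit. That theorem is the subject of this paper.

There are two neighboring results. Bradley and Tone \cite{BT}, extending Peligrad \cite{Pel}, proved a Lindeberg CLT for non-stationary strongly mixing fields with a bound on a $\varrho'$ coefficient. Peligrad and Zhang \cite{PZ} treated almost every fixed frequency by martingale methods, for fields adapted to a commuting filtration.

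\subsection{The Main Concepts}
Throughout, $X=\{X_k:k\in\Z^d\}$ is a centered, complex, strictly stationary (\textbf{CCSS}) field with $E|X_0|^2<\infty$, and $\|Y\|:=(E|Y|^2)^{1/2}$.

The \textbf{maximal correlation} $\varrho(\mathcal A,\mathcal B)$ of two $\sigma$-fields is the supremum of $|\mathrm{Corr}(U,W)|$ over non-constant real $U\in L^2(\mathcal A)$ and $W\in L^2(\mathcal B)$. It is $0$ if either $\sigma$-field is trivial. For $s\in\N$, let
\[
\varrho'(s):=\sup\varrho\big(\sigma(X_k:k\in D),\,\sigma(X_l:l\in D')\big),
\]
where $D,D'$ range over the finite subsets of $\Z^d$ for which there is a coordinate $u$ with $|k_u-l_u|\ge s$ for all $k\in D$, $l\in D'$. The two sets may be interlaced. The field is \textbf{$\varrho'$-mixing} if $\varrho'(s)\to0$ as $s\to\infty$.

Let $\ma$ be the uniform probability measure on $[-\pi,\pi]^d$. A function $f\ge0$, $2\pi$-periodic in each variable, is a \textbf{spectral density} of $X$ if
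\[
EX_k\overline{X_l}=\int e^{i(k-l)\cdot\theta}f(\theta)\,d\ma(\theta)\qquad\text{for all }k,l\in\Z^d.
\]
If $X$ is $\varrho'$-mixing, it has a continuous spectral density \cite[Theorem 28.21]{Bra07}. The statement of the theorem in \cite{Nii} already presupposes this fact, but a proof is included in the Appendix.

Given vectors $v^{(n)}\in\N^d$, define the \textbf{box} $B_n:=\{k\in\Z^d:1\le k_u\le v_u^{(n)}\text{ for all }u\}$ and put $V_n:=\Card B_n$. The \textbf{Fourier sum} and the \textbf{periodogram} at the frequency $\mu$ are
\[
S_n(\mu):=\sum_{k\in B_n}e^{-ik\cdot\mu}X_k,\qquad I_n(\mu):=\frac{|S_n(\mu)|^2}{V_n}.
\]
The space $\C^m$ is identified with $\R^{2m}$ by taking real and imaginary parts.

\subsection{Motivation}
The theorem to be proved reads as follows.

\begin{theorem}\label{main}
Let $X$ be a $\varrho'$-mixing CCSS field on $\Z^d$ with $E|X_0|^2<\infty$, and let $f$ be its continuous spectral density. Assume $\min_u v_u^{(n)}\to\infty$. For $j=1,\dots,m$, let $\lambda^{(j,n)}\in[-\pi,\pi]^d$ converge, as $n\to\infty$, to the same point $\lambda\in[-\pi,\pi]^d\setminus\{-\pi,0,\pi\}^d$, and assume that
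\begin{equation}\label{sep}
\max_{1\le u\le d}v_u^{(n)}\big|\lambda_u^{(j,n)}-\lambda_u^{(l,n)}\big|\to\infty\qquad\text{whenever }j\ne l.
\end{equation}
Then
\[
\frac1{\sqrt{V_n}}\Big(S_n(\lambda^{(1,n)}),\dots,S_n(\lambda^{(m,n)})\Big)\Rightarrow N\big(0,\tfrac12f(\lambda)\,\mathrm{Id}_{2m}\big).
\]
\end{theorem}

This is Theorem 1.1 (also Theorem 3.1) of \cite{Nii}, with two differences. First, the separation hypothesis is weaker here. In \cite{Nii}, each pair $j\neq l$ must satisfy $|\lambda_u^{(j,n)}-\lambda_u^{(l,n)}|>(v_u^{(n)})^{\delta-1/2}$ for all large $n$ and some $u=u(n)$, with a fixed $\delta\in(0,1/2)$. That implies \eqref{sep}. Second, the covariance matrix is misprinted in \cite{Nii} as $f(\lambda)\,\mathrm{Id}_{2m}$. The factor $\frac12$ does appear in the proof there (\S\S2.6 and 3.8), and it is needed. For independent standard complex Gaussian $X_k$, one has $f\equiv1$, while $S_n(\mu)/\sqrt{V_n}$ has covariance matrix exactly $\frac12\mathrm{Id}_2$.

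The proofs in \cite{Nii,Tone} detach blocks from the sum one at a time, at the cost of one mixing coefficient per block. The blocks must therefore be few and large. Lyapounov's condition for such blocks is then obtained by truncating the field and applying a Rosenthal inequality for fourth moments \cite[Theorem 29.30]{Bra07}. The proof in \cite{BT} also rests on truncation and that inequality.

Here, Lemma \ref{factor} detaches all the blocks in a given direction at once, with an error that does not depend on how many there are. The blocks can then keep a \emph{fixed} size as $n\to\infty$, and their CLT follows from dominated convergence. The limiting variance is also found in a single lemma, with no estimates of Fej\'er kernels.

Several ideas are borrowed. Combining blocks of fixed size with an inequality for characteristic functions is Newman's method for associated fields \cite{New}. The closest relative of Lemma \ref{factor} known to me is due to Peyre \cite[Lemma 4.1.2]{Pey}, who also uses it for a spatial CLT. His hypothesis is different: it bounds sums of pairwise maximal correlations, taken also under conditioning. Lemma \ref{signs} and its proof by random signs are due to Bradley \cite{Bra92}. The shift argument which ends the proof of Lemma \ref{variance} comes from \cite[\S2.2]{Nii}. Differentiation in a Bernoulli parameter is a familiar device, as in the Margulis--Russo formula. What appears to be new is Lemma \ref{factor} and its use one coordinate at a time.

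\subsection{Important Results}
Beyond basic integration theory, two theorems are used. One is L\'evy's continuity theorem: probability laws on $\R^{2m}$ converge weakly to a given law if their characteristic functions converge pointwise to its characteristic function \cite[\S29]{Bil}. The other is the Weierstrass theorem: trigonometric polynomials are uniformly dense in the continuous periodic functions.

Four elementary inequalities are also needed. For finitely supported $c:\Z^d\to\C$ and $M:=\max f$,
\begin{equation}\label{L2}
\Big\|\sum_kc(k)X_k\Big\|^2=\int\Big|\sum_kc(k)e^{ik\cdot\theta}\Big|^2f(\theta)\,d\ma(\theta)\le M\sum_k|c(k)|^2.
\end{equation}
For complex numbers of modulus at most $1$, telescoping gives
\begin{equation}\label{prod}
\Big|\prod_kz_k-\prod_kw_k\Big|\le\sum_k|z_k-w_k|.
\end{equation}
For a centered real $Y\in L^2$, the Taylor bounds $|e^{ix}-1-ix+x^2/2|\le\min(x^2,|x|^3)$ and $|e^{-y}-1+y|\le y^2$ ($y\ge0$) give
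\begin{equation}\label{taylor}
\big|Ee^{iY}-e^{-\|Y\|^2/2}\big|\le E\min(Y^2,|Y|^3)+\|Y\|^4.
\end{equation}
Finally, for \emph{complex} $U\in L^2(\mathcal A)$ and $W\in L^2(\mathcal B)$ with $EU=0$,
\begin{equation}\label{cov}
|E[UW]|\le\varrho(\mathcal A,\mathcal B)\,\|U\|\,\|W\|.
\end{equation}
To check this known fact, multiply $U$ by a constant of modulus $1$ so that $E[UW]$ is real. It then equals $E[\Re U\,\Re W]-E[\Im U\,\Im W]$. Bound each term by the definition of $\varrho$, and apply the Cauchy--Schwarz inequality in $\R^2$.

\section{Preliminary Groundwork}
This section identifies the limiting variance and then proves the key inequality.

\subsection{The Limit of the Variance}\label{secvar}
Assume the hypotheses of Theorem \ref{main}. Fix $a\in\C^m$, and put $|a|^2:=\sum_j|a_j|^2$ and $\alpha:=\sum_j|a_j|$. Write
\[
W_n:=\frac1{\sqrt{V_n}}\sum_{j=1}^ma_jS_n(\lambda^{(j,n)})=\sum_kc_n(k)X_k,
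\]
where $c_n(k):=V_n^{-1/2}\sum_ja_je^{-ik\cdot\lambda^{(j,n)}}$ for $k\in B_n$, and $c_n(k):=0$ otherwise. Thus
\begin{equation}\label{flat}
|c_n(k)|\le\alpha/\sqrt{V_n}.
\end{equation}

\begin{lemma}\label{variance}
As $n\to\infty$, $\|\Re W_n\|^2\to\frac12f(\lambda)|a|^2$.
\end{lemma}

\begin{proof}
The weights have two properties:
\begin{equation}\label{weights}
\sum_k|c_n(k)|^2\to|a|^2,\qquad
\sum_k\big|c_n(k-h)-e^{ih\cdot\lambda}c_n(k)\big|^2\to0\quad\text{for each }h\in\Z^d.
\end{equation}
For the first, expand the square. The diagonal terms give $|a|^2$. If $j\ne l$ and $\theta:=\lambda^{(j,n)}-\lambda^{(l,n)}$, then $\theta\in[-\pi,\pi]^d$ for large $n$. Summing the geometric series in any coordinate $u$ with $\theta_u\ne0$ gives
\[
\frac1{V_n}\Big|\sum_{k\in B_n}e^{-ik\cdot\theta}\Big|\le\frac1{v_u^{(n)}|\sin(\theta_u/2)|}\le\frac{\pi}{v_u^{(n)}|\theta_u|},
\]
so the cross terms tend to $0$ by \eqref{sep}. For the second, the summands with both $k$ and $k-h$ in $B_n$ are uniformly $o(1/V_n)$, because $e^{ih\cdot\lambda^{(j,n)}}\to e^{ih\cdot\lambda}$. There are at most $2V_n\sum_u|h_u|/v_u^{(n)}=o(V_n)$ other non-zero summands, each at most $\alpha^2/V_n$.

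Since $2(\Re W_n)^2=|W_n|^2+\Re(W_n^2)$, it suffices to show that $E|W_n|^2\to f(\lambda)|a|^2$ and $E[W_n^2]\to0$. Let $g_n(\theta):=|\sum_kc_n(k)e^{ik\cdot\theta}|^2$. By \eqref{weights},
\[
\int e^{ih\cdot\theta}g_n(\theta)\,d\ma(\theta)=\sum_kc_n(k-h)\overline{c_n(k)}\to e^{ih\cdot\lambda}|a|^2.
\]
The $g_n$ are non-negative with bounded integrals. Approximating $f$ uniformly by trigonometric polynomials therefore gives $E|W_n|^2=\int fg_n\,d\ma\to f(\lambda)|a|^2$.

Next, since $\lambda\notin\{-\pi,0,\pi\}^d$, some standard basis vector $h$ has $e^{2ih\cdot\lambda}\ne1$. The shifted sum $W_n':=\sum_kc_n(k-h)X_k$ has the same law as $W_n$, and $\|W_n'-e^{ih\cdot\lambda}W_n\|\to0$ by \eqref{L2} and \eqref{weights}. As $\|W_n\|$ is bounded,
\[
(1-e^{2ih\cdot\lambda})E[W_n^2]=E\big[(W_n'-e^{ih\cdot\lambda}W_n)(W_n'+e^{ih\cdot\lambda}W_n)\big]\to0.\qedhere
\]
\end{proof}

\subsection{The Factorization of Characteristic Functions}
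Call random variables $Y_1,\dots,Y_N$ \textbf{$r$-separated} if
\[
\varrho\big(\sigma(Y_k:k\in A),\,\sigma(Y_k:k\notin A)\big)\le r\qquad\text{for every }A\subseteq\{1,\dots,N\}.
\]
This property is preserved when each $Y_k$ is replaced by a function of $Y_k$, possibly the zero function. Write $Y_A:=\sum_{k\in A}Y_k$.

\begin{lemma}[Bradley]\label{signs}
If $Y_1,\dots,Y_N\in L^2$ are centered, complex and $\frac12$-separated, then $\|\sum_kY_k\|^2\le3\sum_k\|Y_k\|^2$.
\end{lemma}

\begin{proof}
By \eqref{cov}, $2|E[Y_A\overline{Y_{A^c}}]|\le\frac12(\|Y_A\|^2+\|Y_{A^c}\|^2)$. Hence
\[
\|Y_A+Y_{A^c}\|^2\le\tfrac32\big(\|Y_A\|^2+\|Y_{A^c}\|^2\big)\le3\|Y_A-Y_{A^c}\|^2.
\]
Average over all $2^N$ sets $A$. The cross terms on the right cancel.
\end{proof}

\begin{lemma}\label{factor}
If $Y_1,\dots,Y_N\in L^2$ are centered, real and $r$-separated, with $r\le\frac12$, then
\[
\Big|Ee^{i(Y_1+\dots+Y_N)}-\prod_kEe^{iY_k}\Big|\le6r\sum_k\|Y_k\|^2.
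\]
\end{lemma}

The idea is to keep each factor $e^{iY_k}$ with probability $p$, and otherwise to replace it by its mean. The derivative in $p$ is then an average of covariances between the kept variables and the others, and the hypothesis is applied only once to each covariance.

\begin{proof}
Put $\tau:=\sum_k\|Y_k\|^2$, $\phi_k:=Ee^{iY_k}$, and
\[
F(p):=E\prod_k\big(pe^{iY_k}+(1-p)\phi_k\big),\qquad0\le p\le1.
\]
The quantity to be bounded is $|F(1)-F(0)|$. Differentiate the product, and expand the $N-1$ undifferentiated factors:
\[
F'(p)=\sum_k\sum_{A\not\ni k}p^{\Card A}(1-p)^{N-1-\Card A}\,E\big[(e^{iY_k}-\phi_k)e^{iY_A}\big]\prod_{l\notin A\cup\{k\}}\phi_l.
\]
Let $w(A):=p^{\Card A}(1-p)^{N-\Card A}$. This is the law of a random set containing each index independently with probability $p$. Exchanging the two sums gives
\begin{equation}\label{deriv}
(1-p)F'(p)=\sum_Aw(A)\,E\big[U_Ae^{iY_A}\big],\qquad
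U_A:=\sum_{k\notin A}(e^{iY_k}-\phi_k)\prod_{l\notin A\cup\{k\}}\phi_l.
\end{equation}
Since $|\phi_l|\le1$ and $\|e^{iY_k}-\phi_k\|\le\|e^{iY_k}-1\|\le\|Y_k\|$, Lemma \ref{signs} yields
\[
\|U_A\|^2\le3\sum_{k\notin A}\|Y_k\|^2,\qquad\|e^{iY_A}-1\|^2\le\|Y_A\|^2\le3\tau.
\]
The variable $U_A$ is centered and depends only on the $Y_k$ with $k\notin A$. So by \eqref{cov},
\[
\big|E[U_Ae^{iY_A}]\big|=\big|E[U_A(e^{iY_A}-1)]\big|\le3r\sqrt\tau\,\Big(\sum_{k\notin A}\|Y_k\|^2\Big)^{1/2}.
\]
The mean of $\sum_{k\notin A}\|Y_k\|^2$ under $w$ is $(1-p)\tau$. By \eqref{deriv} and Jensen's inequality, $|F'(p)|\le3r\tau/\sqrt{1-p}$ for $p<1$. Integrating over $[0,1]$ gives $6r\tau$.
\end{proof}

\section{The Main Central Limit Theorem}
This section proves Theorem \ref{main}. The notation of \S\ref{secvar} remains in force.

\subsection{The Blocks}
For $P\subseteq B_n$, let $T(P):=\Re\sum_{k\in P}c_n(k)X_k$, so that $T(B_n)=\Re W_n$. With $K:=M\alpha^2$, \eqref{L2} and \eqref{flat} give
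\begin{equation}\label{size}
\|T(P)\|^2\le K\,\frac{\Card P}{V_n}.
\end{equation}

Fix an integer $s\ge2$ with $\varrho'(s)\le\frac12$. Cut $\{1,2,\dots\}$ into consecutive runs of $s^2$ integers, and delete the last $s$ integers of each run. This leaves the intervals
\[
J_b:=\{bs^2+1,\dots,(b+1)s^2-s\},\qquad b=0,1,\dots,
\]
and removes at most a fraction $1/s$ of any initial segment. The \textbf{blocks} are the non-empty sets $Q=B_n\cap(J_{b_1}\times\dots\times J_{b_d})$. Their union $G$ satisfies $\Card(B_n\setminus G)\le dV_n/s$.

\subsection{Reduction to Independent Blocks}
\begin{lemma}\label{reduce}
Let $\epsilon_s:=K\big(\sqrt{d/s}+6d\varrho'(s)\big)$. For all $n$ and all $t\in\R$,
\begin{equation}\label{redcf}
\Big|Ee^{itT(B_n)}-\prod_QEe^{itT(Q)}\Big|\le\epsilon_st^2,
\end{equation}
where $Q$ runs over the blocks. Moreover,
\begin{equation}\label{redvar}
\Big|\,\|T(B_n)\|^2-\sum_Q\|T(Q)\|^2\Big|\le2\epsilon_s.
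\end{equation}
\end{lemma}

\begin{proof}
The derivative of $e^{ix}-ix$ has modulus at most $|x|$, so the values of this function at $x$ and $y$ differ by at most $\frac12|x-y|(|x|+|y|)$. Since $T(B_n)$ and $T(G)$ are centered, the Cauchy--Schwarz inequality and \eqref{size} give
\[
\big|Ee^{itT(B_n)}-Ee^{itT(G)}\big|\le\tfrac12t^2\,\|T(B_n\setminus G)\|\,\big(\|T(B_n)\|+\|T(G)\|\big)\le Kt^2\sqrt{d/s}.
\]

Now cut $G$ along one coordinate at a time. Let $\PP_0:=\{G\}$. For $u=1,\dots,d$, obtain the partition $\PP_u$ by splitting each member of $\PP_{u-1}$ according to which $J_b$ contains the $u$th coordinate. Then $\PP_d$ consists of the blocks. Points in different pieces $P'$ of one set $P\in\PP_{u-1}$ differ by more than $s$ in the $u$th coordinate, so the corresponding variables $tT(P')$ are $\varrho'(s)$-separated. Apply Lemma \ref{factor} within each $P$, and then use \eqref{prod} and \eqref{size}:
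\[
\Big|\prod_{P\in\PP_{u-1}}Ee^{itT(P)}-\prod_{P'\in\PP_u}Ee^{itT(P')}\Big|
\le6\varrho'(s)t^2\sum_{P'\in\PP_u}\|T(P')\|^2\le6K\varrho'(s)t^2.
\]
Adding these $d$ estimates to the preceding one proves \eqref{redcf}. To obtain \eqref{redvar}, divide \eqref{redcf} by $t^2$ and let $t\to0$ with $n$ fixed, using $Ee^{itY}=1-\frac12t^2\|Y\|^2+o(t^2)$ for centered real $Y\in L^2$.
\end{proof}

\subsection{Proof of the Main Result}
\begin{proof}[Proof of Theorem \ref{main}]
Keep $s$ fixed, and let $Z:=\alpha\sum_{k\in J_0^d}|X_k|$. This variable lies in $L^2$ and does not depend on $n$. Every block $Q$ is contained in a translate of the cube $J_0^d$. By \eqref{flat} and stationarity, $|T(Q)|$ is therefore bounded by a variable with the law of $Z/\sqrt{V_n}$. There are at most $V_n$ blocks, so \eqref{prod} and \eqref{taylor} give
\[
\Big|\prod_QEe^{iT(Q)}-\exp\Big(-\frac12\sum_Q\|T(Q)\|^2\Big)\Big|
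\le E\min\Big(Z^2,\frac{Z^3}{\sqrt{V_n}}\Big)+\frac{\|Z\|^4}{V_n}.
\]
The right side tends to $0$ by dominated convergence. Combine this with Lemma \ref{reduce} (at $t=1$) and Lemma \ref{variance}. Since $e^{-y}$ is $1$-Lipschitz for $y\ge0$,
\[
\limsup_{n\to\infty}\Big|Ee^{i\Re W_n}-e^{-f(\lambda)|a|^2/4}\Big|\le2\epsilon_s.
\]
The left side does not depend on $s$, and $\epsilon_s\to0$ as $s\to\infty$. Hence $Ee^{i\Re W_n}\to e^{-f(\lambda)|a|^2/4}$ for every $a\in\C^m$.

Now $\Re W_n$ is the inner product in $\R^{2m}$ of $\overline a$ with the normalized vector of Fourier sums. The characteristic function of that vector thus converges everywhere to that of $N(0,\frac12f(\lambda)\mathrm{Id}_{2m})$. L\'evy's theorem finishes the proof, including the degenerate case $f(\lambda)=0$.
\end{proof}

\section{The Connection to Periodograms}
As in \cite{Nii}, the limit law of the periodograms follows at once.

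\begin{corollary}
Under the hypotheses of Theorem \ref{main},
\[
\big(I_n(\lambda^{(1,n)}),\dots,I_n(\lambda^{(m,n)})\big)\Rightarrow f(\lambda)\,(\chi_1,\dots,\chi_m),
\]
where $\chi_1,\dots,\chi_m$ are independent exponential variables with mean $1$.
\end{corollary}

\begin{proof}
Apply the continuous map $(z_1,\dots,z_m)\mapsto(|z_1|^2,\dots,|z_m|^2)$. The sum of the squares of two independent $N(0,\frac12)$ variables is exponential with mean $1$.
\end{proof}

\section*{Appendix: The Spectral Density}
This appendix reproves the known fact that a $\varrho'$-mixing CCSS field with finite variance has a continuous spectral density. With it, the paper depends on no outside theorem about mixing.

First, the inequality $\|\sum_kc(k)X_k\|^2\le M\sum_k|c(k)|^2$ can be obtained without $f$. Choose $s_0$ with $\varrho'(s_0)\le\frac12$. If $c$ is supported in one coset of $s_0\Z^d$, apply Lemma \ref{signs} along each coordinate in turn to get the constant $3^d\|X_0\|^2$. The Cauchy--Schwarz inequality over the $s_0^d$ cosets gives $M=(3s_0)^d\|X_0\|^2$ in general. With this $M$, the proof of Lemma \ref{reduce} applies to any weights satisfying \eqref{flat}.

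Take $v^{(n)}=(n,\dots,n)$ and $f_n(\mu):=EI_n(\mu)$. Apply \eqref{redvar}, with $\alpha=1$, to the weights $n^{-d/2}e^{-ik\cdot\mu}$ and to $-i$ times these weights. Adding the results gives
\[
\Big|f_n(\mu)-n^{-d}\sum_Q\Big\|\sum_{k\in Q}e^{-ik\cdot\mu}X_k\Big\|^2\Big|\le4\epsilon_s\qquad\text{for all }\mu.
\]
For fixed $s$, the number of blocks which are full cubes of side $\ell:=s^2-s$ is $(1+o(1))(n/s^2)^d$, and each contributes $\ell^df_\ell(\mu)$ to the sum. The other blocks contain at most $d\ell n^{d-1}$ points in all, so they contribute at most $Md\ell n^{d-1}$. Therefore
\[
\limsup_{n\to\infty}\,\sup_\mu\big|f_n(\mu)-(1-1/s)^df_\ell(\mu)\big|\le4\epsilon_s.
\]
Since $\epsilon_s\to0$, the non-negative trigonometric polynomials $f_n$ form a uniformly Cauchy sequence. Their limit $f$ is continuous, periodic and non-negative. It is a spectral density of $X$ because, for $h\in\Z^d$ and large $n$,
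\[
\int e^{ih\cdot\mu}f_n(\mu)\,d\ma(\mu)=E[X_h\overline{X_0}]\prod_{u=1}^d\Big(1-\frac{|h_u|}n\Big)\to E[X_h\overline{X_0}].
\]

\end{document}
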